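# Worst-Case Branching for Ambiguous Quantification and Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tableaux calculi for ambiguous quantification save branches by replacing an ambiguous premise with its weakest readings. We determine how much this can save in the worst case for *linear* underspecified representations. These consist of one core formula, universal and existential quantifiers with unambiguous restrictors, and negations, under arbitrary order constraints. With $n$ quantifiers whose scope relative to every negation is fixed, the best sound rule that splits a representation into readings has exactly $\lfloor n/2\rfloor!$ branches in the worst case. With $k$ negations whose scope may be open, the number is $n^{\min\{(n+k)/2,\,3n/4\}+o(n)}$. Thus negation raises the cost from $(n!)^{1/2+o(1)}$ to $(n!)^{3/4+o(1)}$, and no number of negations raises it further. The asymptotic lower bound also holds for the number of distinct subformulas of any sentence that expresses the disjunction of the readings using only the atomic formulas of the representation.

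## 1 Introduction

A sentence may have many readings of which only a few matter for deduction. Consider (1), with each indefinite taking scope over the noun phrase that contains it.

(1) Every student of a professor read every book by a philosopher.

There are six scope orders. Two of them are shown in (2).

(2) a. $\exists y\,(\mathit{prof}(y)\land\forall x\,(\mathit{stud}(x,y)\to\exists y'(\mathit{phil}(y')\land\forall x'(\mathit{book}(x',y')\to \mathit{read}(x,x')))))$

  b. $\exists y'(\mathit{phil}(y')\land\forall x'(\mathit{book}(x',y')\to\exists y\,(\mathit{prof}(y)\land\forall x\,(\mathit{stud}(x,y)\to \mathit{read}(x,x')))))$

The other four entail both of these, so two branches suffice when (1) is a premise. But neither of (2.a) and (2.b) entails the other. How fast can the number of necessary branches grow?

The question comes from the calculus of Monz and de Rijke [MR98], which builds on [Bos95, Rey95, KR96]. Their calculus first makes a quantifier *definite*, by settling its scope relative to negative contexts, and then moves towards a weakest or strongest reading. They ask when such a reading exists, and how the need for definiteness can be reconciled with the wish to postpone disambiguation.

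Later work orders readings by entailment [GS99] and computes weakest readings by permuting adjacent operators. In this way Koller and Thater [KT10] reduce over 80% of the sentences of a corpus to one or two readings. Ebert [Ebe05] shows that arbitrary sets of readings cannot all be described compactly; see also [KRT08]. We know of no earlier work that determines how many readings can remain after all logically redundant ones have been removed.

We answer this for the linear representations of Definition 1. Put
$$\gamma(n,k)=\min\{(n+k)/2,\ 3n/4\}.$$
With at most $n$ quantifiers, the worst-case number of branches of the best sound rule that splits a representation into readings is as follows.

| Linear representations | Branches |
|---|---|
| definite | exactly $\lfloor n/2\rfloor!$ |
| at most $k$ negations | $n^{\gamma(n,k)+o(n)}$ |
| any number of negations | $(n!)^{3/4+o(1)}$ |

Total disambiguation can produce $n!$ branches even without negation. One might expect negation to cost only a factor $2^n$, one bit for the polarity of each quantifier. It costs more because every change of polarity uses up a negation, and a negation may force other quantifiers to move with it. Our main task is to show that this effect stops at the exponent $3/4$.

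The lower bounds concern rules that act on one representation regardless of the rest of the branch. The asymptotic ones also cover rewritings that postpone and share case distinctions but introduce no new atomic formulas. They are not lower bounds for arbitrary proof systems.

Section 2 fixes the representations and the measures of branching. Section 3 turns entailment between readings into combinatorics. The upper bounds are proved in Section 4, and Section 5 gives the example that matches them. Section 6 lists what remains open.

## 2 Representing Ambiguity and Measuring Branching

We use the underspecified representations of [MR98], restricted to the case in which all operators compete for scope over one formula.

**Definition 1 (Linear Representation).** A *linear representation* $U$ consists of a first-order formula called the *core*, a finite set of *operators*, and a strict partial order $\prec$ on the operators. An operator is either

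1. a *quantifier* $\forall v\,(\chi\to h)$ or $\exists v\,(\chi\land h)$, where $h$ is a hole and the *restrictor* $\chi$ contains no hole, or
2. a *negation* $\neg h$.

We write $Q$ for the set of quantifiers and $K$ for the set of negations. The constraint $p\prec q$ says that $p$ must have scope over $q$. We then call $p$ a *predecessor* of $q$, and $q$ a *successor* of $p$. Different quantifiers bind different variables, and if the variable of $q$ is free in the restrictor of another quantifier $q'$, then $q\prec q'$.

A *reading* is a linear extension of $\prec$, written from left to right. We identify it with the formula obtained by plugging each operator into the hole of the one before it, and the core into the last hole. Readings are assumed to be sentences, and $\delta(U)$ is the set of all readings. We call $U$ *definite* if every quantifier is comparable under $\prec$ with every negation.

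An ambiguous premise entails an unambiguous conclusion if all its readings do. Hence, for readings $\sigma_1,\dots,\sigma_b$ of $U$, the rule
$$\frac{T:U}{T:\sigma_1\ \mid\ \dots\ \mid\ T:\sigma_b}$$
is sound exactly if every reading of $U$ entails $\sigma_1\lor\dots\lor\sigma_b$.

**Definition 2 (Branching).** By $b(U)$ we denote the least number of branches of a sound rule of this form. By $w(U)$ we denote the number of weakest readings of $U$, up to logical equivalence.

Clearly $b(U)\le w(U)$. We only discuss the sign $T$. For the sign $F$ and strongest readings, interchange the two kinds of quantifier and negate the core.

A calculus need not split $U$ in one step. It may peel off an operator, distinguish cases in its scope, and share parts that several cases have in common. Such a strategy describes a formula built from the material of $U$. If the strategy neither adds nor loses information, this formula is an unfolding in the following sense.

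**Definition 3 (Unfolding).** An *unfolding* of $U$ is a first-order sentence that is equivalent to $\bigvee\delta(U)$ and whose atomic subformulas all occur, with the same arguments, in $U$. By $s(U)$ we denote the least number of distinct subformulas of an unfolding.

Connectives and quantifiers may be used freely in an unfolding, and repeated subformulas count once. The disjunction of the weakest readings shows that $s(U)=O(|U|\cdot w(U))$, where $|U|$ is the total length of the core and the operators.

## 3 Semantics of Scope Patterns

The *polarity* of a reading is the map $\varepsilon:Q\to\{0,1\}$ that gives the parity of the number of negations before each quantifier. Pushing the negations inwards turns a reading into a string of restricted quantifiers followed by the core, which is negated if $|K|$ is odd. In this process the quantifiers of polarity 1 are replaced by their duals.

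Once $\varepsilon$ is fixed, we call a quantifier *universal* or *existential* according to its force in this string. We write $A$ for the set of universals and $E$ for the set of existentials.

**Definition 4 (Pattern).** The *pattern* of a reading $\sigma$ of polarity $\varepsilon$ is
$$D(\sigma)=\{(x,y)\in A\times E\mid x\text{ comes before }y\text{ in }\sigma\}.$$
A pattern is *maximal* if no reading of the same polarity has a strictly larger one. The number of maximal patterns of polarity $\varepsilon$ is denoted by $\mu(U,\varepsilon)$.

The next lemma packages the familiar permutation laws, which also underlie [MR98, KT10].

**Lemma 5.** *If $\sigma$ and $\tau$ have the same polarity and $D(\sigma)\subseteq D(\tau)$, then $\sigma\models\tau$. Hence $w(U)\le\sum_\varepsilon\mu(U,\varepsilon)$.*

*Proof.* Push the negations inwards. Transform the first string into the second by repeatedly transposing two adjacent quantifiers that stand in the opposite order in $\tau$. The two are incomparable under $\prec$, so neither variable is free in the other's restrictor. They are not a universal followed by an existential, since $D(\sigma)\subseteq D(\tau)$. So each step either exchanges two quantifiers of equal force or applies
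$$\exists y\,(\chi\land\forall x\,(\chi'\to\varphi))\models\forall x\,(\chi'\to\exists y\,(\chi\land\varphi))$$
in a positive context. ∎

For lower bounds we need representations in which no maximal pattern can be dropped.

**Definition 6 (Plain and Anchored Representations).** A linear representation $U$ is *plain* if each quantifier $q$, binding $v_q$, has restrictor $N_q(v_q)$, and the core is an atom $R((v_q)_{q\in Q})$, all predicate letters being distinct. Its *anchored* version $U^z$ is obtained by giving each atom an extra argument $z$, and adding a quantifier $\forall z\,(N(z)\to h)$ as a predecessor of all other operators.

One may think of $z$ as a subject that binds a pronoun in each of the other noun phrases.

**Lemma 7.** *Let $U$ be plain, and let $\varepsilon$ be the polarity of one of its readings.*

1. *If $U$ has no negations, then $b(U)\ge\mu(U,\varepsilon)$.*
2. *$b(U^z)\ge\mu(U,\varepsilon)$.*
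3. *$s(U^z)\ge\mu(U,\varepsilon)$.*

*Proof.* A *situation* is a model for the vocabulary of $U$ with domain $V=\{0,\dots,|Q|\}$. We assume that $|K|$ is even; otherwise, complement $R$ in all situations below. Each $N_q$ denotes $V$ unless stated otherwise. For each maximal pattern $D$ and each $q\in Q$ we define the following situations.

- In $M_D$, the relation $R$ holds iff $v_x\ne v_y$ for all $(x,y)\in D$. A reading $\sigma$ of polarity $\varepsilon$ is true here iff $D\subseteq D(\sigma)$. Indeed, if the inclusion holds, each existential can take a value not used before it. If it fails, some universal $x$ can copy the value of an earlier $y$ with $(x,y)\in D$.
- In $M^D$, the relation $R$ holds iff $v_x=v_y$ for some $(x,y)\in(A\times E)\setminus D$. By the dual argument, a reading $\sigma$ of polarity $\varepsilon$ is false here iff $D(\sigma)\subseteq D$.
- In $M_q$ with $q\in A$, both $N_q$ and $R$ are empty. In $M_q$ with $q\in E$, the relation $R$ holds iff $v_q=0$. In either case a reading is true in $M_q$ iff it gives $q$ the polarity $\varepsilon(q)$.

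Without negations there is only one polarity, and $M_D$ satisfies exactly the readings with pattern $D$. A sound rule must list one of them. This proves item 1.

A nonempty set $X$ of situations gives a model for $U^z$ in which $z$ ranges over $X$, the other variables range over $V$, and $N(z)$ is always true. Formally the domain is $X\times V$; the argument place of $z$ reads the first coordinate, and the other places read the second. A reading of $U^z$ is true in $X$ iff the corresponding reading of $U$ is true in every member of $X$. So $\{M_D\}\cup\{M_q\mid q\in Q\}$ satisfies exactly the readings with polarity $\varepsilon$ and pattern $D$. This proves item 2.

For item 3, let $G$ be the group that permutes the values of each variable $v_q$ independently. It acts on situations and preserves the truth of readings. Let $X$ be the union of the orbits of all $M^D$ and all $M_q$. Every reading fails somewhere in $X$, so any unfolding $\Phi$ of $U^z$ is false in $X$.

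Consider any nonempty union of orbits. Acting with an element of $G$ simultaneously on the value of $z$ and on the values of the $v_q$ preserves the atoms of $U^z$, and hence all subformulas of $\Phi$. Since $G$ is transitive on $V^Q$, the truth value of a subformula $\forall z\,\psi$ or $\exists z\,\psi$ in such a model does not depend on the assignment.

Now select witnesses, as in the Tarski–Vaught test. For each subformula $\forall z\,\psi$ that is false in $X$, choose an orbit in $X$ containing a counterexample. For each subformula $\exists z\,\psi$ that is true in $X$, choose one containing a witness. For the remaining subformulas of these two forms, choose any orbit in $X$. Let $Y$ be the union of the chosen orbits. It is nonempty, because $\Phi$ is a sentence and each of its atoms contains $z$.

By induction, every subformula of $\Phi$ has the same value in $X$ and in $Y$ under all assignments with $z\in Y$. For a quantifier on $z$, the chosen orbit gives agreement under one assignment, and the previous observation extends this to all assignments. The other cases are immediate.

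Hence $\Phi$ is false in $Y$, and every reading fails somewhere in $Y$. But within $X$, a reading with polarity $\varepsilon$ and maximal pattern $D$ fails exactly on the orbit of $M^D$, and holds at $M^{D'}$ for every other maximal $D'$. So these $\mu(U,\varepsilon)$ orbits are distinct and have all been chosen. Each subformula accounts for at most one of them. ∎

## 4 Upper Bounds on Branching

By Lemma 5 it suffices to count maximal patterns. The resulting rules can be computed from $\prec$ and the kinds of the operators, without any test for entailment.

### 4.1 Reasoning with Definite Representations

Counting maximal patterns in the definite case is related to counting minimal interval extensions of an order. These are known to correspond to maximal chains in its lattice of maximal antichains; see [FGM98]. For our purpose a direct argument suffices.

**Theorem 8.** *A definite linear representation $U$ with at most $n$ quantifiers has $w(U)\le\lfloor n/2\rfloor!$.*

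*Proof.* All readings have the same polarity, and every linear extension of $\prec$ on $Q$ extends to a reading. So we may ignore the negations.

Take an order with maximal pattern, and suppose that $y\in E$ comes before $x\in A$. Then $y\prec x'$ for some universal $x'$ that equals $x$ or comes before it. Otherwise we could move $y$, together with its successors before $x$, to just after $x$. Only existentials would move, so the pattern would grow.

Conversely, if such an $x'$ exists, then $y$ comes before $x$. Thus a maximal pattern is determined by an order of $A$. Symmetrically, it is determined by an order of $E$. So there are at most $\min\{|A|,|E|\}!$ maximal patterns. ∎

### 4.2 Reasoning with Indefinite Representations

We bound the number of maximal patterns by describing each of them economically. Naming the place of a quantifier costs a factor $n$. Quantifiers that are comparable with a nearby quantifier will cost only $\sqrt n$ each. The others are held in place by negations, and we will show that few negations can do this job.

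We begin with two counting lemmas. The second one is what makes our bound independent of the number of negations.

**Lemma 9.** *Let $(X,\prec)$ be a finite partial order and $Y\subseteq X$. Consider the maps $g:X\to\{0,\dots,n-1\}$ that have prescribed values outside $Y$ and satisfy the following conditions:*

1. *$p\prec q$ implies $g(p)\le g(q)$;*
2. *each $q\in Y$ is comparable with some $p\ne q$ such that $|g(p)-g(q)|\le1$.*

*There are at most $4^{|Y|}n^{|Y|/2}$ such maps.*

*Proof.* Let $Y_1$ consist of those $q\in Y$ for which $p$ can be chosen as a predecessor, and let $Y_2=Y\setminus Y_1$. For $q\in Y_1$, the offset $g(q)-\max_{p\prec q}g(p)$ is 0 or 1. For $q\in Y_2$, the offset $\min_{q\prec p}g(p)-g(q)$ is 0 or 1. There are $4^{|Y|}$ choices for the partition and the offsets.

Given these, $g$ is determined by its values on $Y_2$, by induction along $\prec$. It is also determined by its values on $Y_1$, by induction in the opposite direction. Use the smaller of the two sets. ∎

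**Lemma 10.** *Let $(H_i)_{i\in I}$ be a finite family of sets, possibly with repetitions. There are at most $2^a(2M+1)^d$ sets $Y$ such that $|Y|\le a$, $Y$ is a union of at most $d$ members of the family, and $H_i\subseteq Y$ for all but at most $M$ indices $i$.*

*Proof.* We use induction on $a$, the case $a=0$ being trivial. Discard the empty members. If at most $2M$ indices remain, there are at most $(2M+1)^d$ unions. Otherwise every admissible $Y$ contains $H_i$ for at least half of the indices. So some nonempty member $H$ is contained in at least half of the admissible sets. For these sets, the differences $Y\setminus H$ are distinct, and they are admissible for the family $(H_i\setminus H)_i$ with $a-1$ in place of $a$. ∎

Now fix a linear representation with at most $n$ quantifiers, where $n\ge4$. Fix also a polarity $\varepsilon$ and a maximal pattern $D$.

It is convenient to forget the constraints between negations. An *arrangement* is a linear order of the operators that has polarity $\varepsilon$ and respects all constraints involving a quantifier. If negations $\nu\prec\nu'$ stand in the wrong order, interchanging them gives another arrangement, by transitivity of $\prec$. This reduces the number of inversions with respect to a fixed linear extension of $\prec$ on $K$. So arrangements and readings of polarity $\varepsilon$ have the same patterns.

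We picture an arrangement on the real line, and use two facts repeatedly.

- Of the two places immediately before and after a negation, one has the polarity required for a given quantifier. To put the quantifier *at* that negation is to put it in this place.
- Suppose that an arrangement with pattern $D$ is changed into another arrangement by moving negations, moving existentials to the right, and moving universals to the left. The new pattern contains $D$, so it equals $D$. In particular, no existential has passed a universal.

Reversing all orders and interchanging $A$ and $E$, with $\varepsilon$ adjusted by the parity of $|K|$, gives a mirror image of each argument.

In an arrangement with pattern $D$, the quantifiers form blocks
$$A_0\,E_1\,A_1\,\cdots\,E_r\,A_r\,E_{r+1}$$
of universals and existentials, of which only the first and last may be empty. As sets, the blocks depend only on $D$. Let the *level* $\lambda(q)$ be the index of the block of $q$. Then $(x,y)\in D$ iff $\lambda(x)<\lambda(y)$, so it suffices to describe $\lambda$.

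**Definition 11 (Walls and Windows).** The *segments* are the sets $E_i\cup A_i$ for $1\le i\le r$. A segment is *tight* if each of its members is comparable with another of its members, and *loose* otherwise.

Put $L=\lceil\log_2n\rceil$ and number the loose segments consecutively. Choose a residue modulo $L$ such that the loose segments with this residue contain at most $n/L$ quantifiers in total. These segments are the *walls*. Their number $t$ is at most $n/(2L)$.

For $1\le j<t$, *window* $j$ is the union of the segments strictly between walls $j$ and $j+1$. A quantifier is *free* if it lies in a window and is incomparable with all other quantifiers of that window and its two walls. We write $c_j$ for the number of non-free quantifiers in window $j$.

None of these notions depends on the arrangement. In every arrangement with pattern $D$, there is a negation between the first and last quantifier of each wall. Otherwise we could take a member of the wall that is incomparable with its other members, and move it to the end of the wall if it is existential, or to the beginning if it is universal. This would enlarge the pattern.

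Given such an arrangement, let $q_j$ be the first quantifier of wall $j+1$, and let $\nu_j^*$ be the first negation after $q_j$. Thus $\nu_j^*$ stands inside that wall. The *span* of window $j$ is the open interval from the last quantifier of wall $j$ to $q_j$.

A negation in this span is *falling* if it is a successor of a free existential of the window. It is *rising* if it is a predecessor of a free universal of the window. By transitivity, a falling negation has no successor among the quantifiers of the window and its walls, and a rising negation has no predecessor among them. In particular, no negation is both. Let $d_j$ and $u_j$ be the numbers of falling and rising negations in the span.

**Lemma 12.** *Some arrangement with pattern $D$ satisfies $d_j+u_j\le c_j+4$ for all $j$.*

*Proof.* Choose an arrangement with pattern $D$ that minimizes $\sum_j(d_j+u_j)$. A falling negation can be interchanged with a later rising negation in the same span. So we may assume that in each span all rising negations come before all falling ones.

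Fix $j$, and let the falling negations $\nu_1,\dots,\nu_d$ stand at positions $p_1<\dots<p_d$. We claim that for $2\le i<d$ there is a non-free quantifier between $p_i$ and $p_{i+1}$.

Suppose not. Create two positions $p_{d+1}<p_{d+2}$ immediately after $q_j$, and move $\nu_h$ to $p_{h+2}$ for $h=i,\dots,d$. No constraint involving a quantifier is violated. The set of positions occupied by negations loses $p_i,p_{i+1}$ and gains $p_{d+1},p_{d+2}$. So only the quantifiers between $p_i$ and $p_{i+1}$ get the wrong polarity. They are all free, and we relocate them as follows.

- Put each existential among them at the negation now in position $p_{i+2}$. Its successors in the span were among $\nu_{i+1},\dots,\nu_d$, which now stand at $p_{i+3}$ or later. All its other successors come after $p_{d+2}$.
- Put each universal among them at $\nu_1$, which is a move to the left since $i\ge2$. Its predecessors in the span are rising negations, which come before $p_1$. All its other predecessors come before the span.

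The result is an arrangement, and its pattern must be $D$. Two falling negations have left the span for the inside of a wall. This contradicts minimality and proves the claim.

So at least $d_j-2$ non-free quantifiers stand between falling negations. By the mirror argument, at least $u_j-2$ others stand between rising negations. ∎

From now on we fix such an arrangement, and put $d=\sum_jd_j$ and $u=\sum_ju_j$. Since $L\ge2$, we have $d+u\le n+4t\le2n$.

If window $j$ contains free existentials, let $y_j$ be the last of them and let $J_j$ be the set of the others. Otherwise let $J_j=\emptyset$. Put $J=\bigcup_jJ_j$. Call a negation *early* if it has a predecessor in $Q$ and the last such predecessor in the arrangement belongs to $J$.

**Lemma 13.**

1. *Each free existential of window $j$ is a predecessor of $\nu_j^*$ or of a falling negation of that window.*
2. *There are at most $8n$ early negations.*

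*Proof.* A counterexample to item 1 could be put at $\nu_j^*$. It would pass the universals of its own segment, which is impossible.

For item 2, let the *home* of an early negation be the window of its last predecessor in $Q$. An early negation with home $j$ either stands in the span of window $j$, and is then falling, or stands after $q_j$. At most $d$ are of the first kind.

The quantifiers divide the line into at most $n+1$ gaps. Within each gap, pair off the early negations of the second kind, leaving at most one unpaired. Assign each pair to the later of its two homes. If a pair is assigned to window $j$, then both its members stand after $q_j$, and all their predecessors in $Q$ come before $y_j$.

Suppose that $d_j+1$ pairs are assigned to window $j$. Move all of them to immediately after $q_j$. Since we move pairs, no polarity changes. Let $\nu$ be the first of these negations in their new place. Interchange each falling negation of the window that comes after $y_j$ with a different one of the moved negations other than $\nu$. We still have an arrangement, and all successors of $y_j$ now come after $\nu$. So $y_j$ can be put at $\nu$, passing the universals of its segment. This is impossible.

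Hence at most $d_j$ pairs are assigned to window $j$. The number of early negations is therefore at most $d+2d+n+1\le8n$. ∎

**Theorem 14 (Upper Bound).** *There is an absolute constant $C$ such that, for all $n\ge4$ and $k\ge0$, every linear representation $U$ with at most $n$ quantifiers and at most $k$ negations satisfies*
$$b(U)\le w(U)\le(C\log_2 n)^n\,n^{\gamma(n,k)}.$$

*Proof.* There are at most $2^n$ polarities. So by Lemma 5 it suffices to count the maximal patterns $D$ of one polarity. We describe $D$ in four steps and count the possible descriptions. Let $f$ be the number of free quantifiers, of which $f_A$ are universal and $f_E$ existential. Let $c$ be the number of all other quantifiers.

Define the *coarse level* $\omega(q)$ to be $2j-1$ if $q$ is in wall $j$, and $2j$ if $q$ is in no wall and exactly $j$ walls come before it. Both $\lambda$ and $\omega$ are weakly increasing along the arrangement, and take values below $n$.

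*Step 1.* Record $r$, which segments are loose, and which are walls. For each quantifier, record whether it is free, and which of the following contains it: $A_0$, $E_{r+1}$, a tight segment, a wall, a loose segment in a window, a loose segment before all walls, or a loose segment after all walls. For each quantifier in a loose segment, record the number of that segment modulo $L$. This gives $2^{O(n)}L^n$ possibilities. Record also the levels of the quantifiers in walls, at a cost of $n^{n/L}$.

Fewer than $L$ loose segments lie in any one window, before all walls, or after all walls. So it remains to find $\lambda$ on the tight segments, and $\omega$ on the loose segments in windows.

*Step 2.* Apply Lemma 9 to $\lambda$, with $X=Y$ the union of the tight segments.

*Step 3.* Apply Lemma 9 to $\omega$. Here $X$ is the set of all non-free quantifiers, and $Y$ consists of those that lie in loose segments of windows. The values outside $Y$ are known. Each member of $Y$ is comparable with another quantifier of its window or of an adjacent wall, and that quantifier is not free either. So the lemma applies. Steps 2 and 3 together cost at most $4^nn^{c/2}$.

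*Step 4.* It remains to give the windows of the free quantifiers. We have three methods, and record which one is used.

The first method lists these windows, at a cost of $n^f$.

The second method lists the windows of the free universals, identifies the quantifiers $y_j$, and records the numbers $d_j$ and $|J_j|$. Each of these two sequences of numbers has at most $n$ terms and sum at most $2n$. So the cost so far is $2^{O(n)}n^{f_A+t}$. Now $J$ is known, and so is $\omega$ outside $J$.

We determine $J_1,J_2,\dots$ in turn. Suppose that $J_1,\dots,J_{j-1}$ are known. Let $I$ be the set of negations all of whose predecessors in $Q\setminus J$ have coarse level at most $2j+1$. For $\nu\in I$, let $H_\nu$ be the set of predecessors of $\nu$ in $J\setminus(J_1\cup\dots\cup J_{j-1})$. This family is determined by what has been recorded.

The falling negations of window $j$ and $\nu_j^*$ come before the end of wall $j+1$. So they belong to $I$, and their sets $H_\nu$ are contained in $J_j$. By Lemma 13.1, these $d_j+1$ sets have union $J_j$. On the other hand, suppose that $\nu\in I$ and $H_\nu\not\subseteq J_j$. Then $\nu$ has a predecessor in $J$ of coarse level at least $2j+2$, so $\nu$ is early. By Lemmas 13.2 and 10, there are at most
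$$2^{|J_j|}(16n+1)^{d_j+1}$$
possibilities for $J_j$. In total, the second method costs $2^{O(n)}n^{f_A+d+2t}$.

The third method is the mirror image of the second, and costs $2^{O(n)}n^{f_E+u+2t}$.

Falling and rising negations are distinct, and spans are disjoint, so $d+u\le k$. By Lemma 12, $d+u\le c+4t$. Hence the smallest of the three exponents is at most
$$\min\Big\{f,\ \frac{f+d+u}{2}+2t\Big\}\le\frac f2+\frac{\min\{f,c,k\}}2+4t,$$
and we use a method that attains it.

Since $c+f\le n$, we have $\min\{f,c\}\le n/2$. The total exponent of $n$ over all four steps is therefore at most
$$\frac nL+\frac{c+f}2+\frac{\min\{n/2,k\}}2+4t\le\gamma(n,k)+\frac{3n}L.$$
Finally, $n^{3n/L}\le2^{3n}$, and the remaining factors amount to $2^{O(n)}L^n$. ∎

## 5 An Extremal Example

The last calculation suggests what a worst case should look like. Half of the quantifiers should come in constrained pairs, as in (1), and force as many changes of polarity as possible. Each of the other quantifiers should be attached to a negation that supplies one of these changes.

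For $m\ge p\ge0$, let $U_{m,p}$ be the plain representation with the following operators:

- $x_1,\dots,x_m$, written with $\forall$;
- $y_1,\dots,y_p$, written with $\forall$, and $y_{p+1},\dots,y_m$, written with $\exists$;
- $e_1,\dots,e_{2p}$, written with $\exists$;
- negations $\nu_1,\dots,\nu_{2p}$.

The only constraints are $y_i\prec x_i$ and $e_j\prec\nu_j$. Let $\varepsilon$ be 1 on $y_1,\dots,y_p$ and 0 elsewhere. Under this polarity the $x_i$ are universal, and all other quantifiers are existential.

**Lemma 15.** $\mu(U_{m,p},\varepsilon)\ge m!\,(2p)!/2^p$.

*Proof.* Distribute the indices $1,\dots,2p$ so that each $i\le p$ receives two of them, say $j<j'$. Form the strings
$$e_j\,e_{j'}\,\nu_j\,y_i\,\nu_{j'}\,x_i\quad(i\le p),\qquad\qquad y_i\,x_i\quad(i>p),$$
and concatenate these $m$ strings in any order. This gives $m!\,(2p)!/2^p$ readings of polarity $\varepsilon$. They have different sequences of blocks, and hence different patterns.

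Let $\sigma$ be one of them, and let $\tau$ be a reading of polarity $\varepsilon$ with $D(\tau)\supseteq D(\sigma)$. In $\tau$, each $y_i$ comes before $x_i$ because of the constraint. Also, each $x_i$ comes before the $y$ that follows it in $\sigma$, because of the inclusion. So the $x$'s and $y$'s stand in the same order in both readings.

Fix $x_i$, and suppose that $a$ of the quantifiers $y_1,\dots,y_p$ come before it. Then the polarity changes at least $2a$ times before $x_i$. So in $\tau$ at least $2a$ negations come before $x_i$, and hence at least $2a$ of the $e_j$. By the inclusion, these $e_j$ are among the $2a$ that come before $x_i$ in $\sigma$. Therefore the same existentials come before $x_i$ in both readings. Thus $D(\tau)=D(\sigma)$, and $D(\sigma)$ is maximal. ∎

**Theorem 16 (Lower Bound).** *There is an absolute constant $C$ such that the following hold for all $n\ge4$ and $k\ge0$.*

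1. *Over definite linear representations with at most $n$ quantifiers, the maximum of $b(U)$ and the maximum of $w(U)$ both equal $\lfloor n/2\rfloor!$.*
2. *Some linear representation $U$ with at most $n$ quantifiers and at most $k$ negations has $b(U)$, $w(U)$ and $s(U)$ all at least $C^{-n}n^{\gamma(n,k)}$.*

*Proof.* For item 1, apply Lemmas 7.1 and 15 to $U_{\lfloor n/2\rfloor,0}$, and use Theorem 8.

For item 2, put $p=\min\{\lfloor k/2\rfloor,\lfloor(n-1)/4\rfloor\}$ and $m=\lfloor(n-1)/2\rfloor-p$, so that $m\ge p$. The representation $U^z_{m,p}$ has $2m+2p+1\le n$ quantifiers and $2p\le k$ negations. By Lemmas 7 and 15, all three measures are at least $m!\,(2p)!/2^p$. The exponential series gives $j!\ge n^j/3^n$ for every $j$. Since $m+2p\ge\gamma(n,k)-2$, the bound follows. ∎

Together with Theorem 14, this establishes the table in Section 1.

The same example shows what it can cost merely to reach definiteness, although there are at most $2^n$ polarities. A *partial disambiguation* of $U$ is obtained by adding order constraints. A rule that splits $U$ into partial disambiguations is sound if every reading of $U$ entails the disjunction of all their readings.

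**Corollary 17.** *Let $p=\lfloor(n-1)/4\rfloor$. Every sound rule that splits $U^z_{p,p}$ into definite partial disambiguations has at least $p!\,(2p)!/2^p=(n!)^{3/4-o(1)}$ branches.*

*Proof.* Let $D$ be one of the patterns constructed in Lemma 15. By the model used for Lemma 7.2, some branch has a reading which, after deletion of the quantifier on $z$, has polarity $\varepsilon$ and pattern $D$.

In this reading, the $a$-th of the $x_i$ comes after exactly $2a$ of the $e_j$, and after at least $2a$ negations. These must be exactly the negations belonging to those $e_j$. So the sets of negations before the various $x_i$ determine the order of the $x_i$ and the $e_j$ before each of them, and hence determine $D$. In a definite representation these sets are the same for all readings. Thus different patterns need different branches. ∎

Finally, [MR98] admit one more kind of *special* quantifier, of the form $\forall v\,(\chi_1\land h\to\chi_2)$. It cannot be added to Definition 1 without losing Theorem 14.

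**Proposition 18.** *If quantifiers of this form are allowed, then for each $n\ge2$ some representation $U$ with $n$ quantifiers has $b(U),s(U)\ge(n-1)!/2^{n-1}$.*

*Proof.* Below $\forall z\,(N(z)\to h)$, take $m=n-1$ mutually unconstrained operators $\forall v_q\,(N_q(z,v_q)\land h\to P_q(z,v_q))$, with core $R(z,(v_q)_q)$. When all $P_q$ are empty, each reading amounts to the quantifier on $z$, followed by an alternating string $\forall\exists\forall\cdots$ of restricted quantifiers, followed by the core with a fixed sign. The proof of Lemma 7 only uses this shape, so it applies with all $P_q$ empty.

Fix which quantifiers occupy the odd positions. There remain $\lceil m/2\rceil!\,\lfloor m/2\rfloor!\ge m!/2^m$ orders. Their patterns are distinct and have equal size, so they are all maximal. ∎

## 6 Conclusion

For linear representations with $n$ quantifiers, we have determined how far reasoning with weakest readings can reduce branching. The worst case is exactly $\lfloor n/2\rfloor!$ for definite representations. Negations of open scope raise the exponent of $n!$ linearly from $1/2$ to $3/4$, which is reached at about $n/2$ negations and never exceeded. Postponing and sharing case distinctions does not lower these exponents, as long as no new atomic formulas are introduced.

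Three questions remain. Can the factor $(\log n)^n$ in Theorem 14 be removed? Do the lower bounds persist when all predicates have bounded arity, unlike the cores used here? And what are the exponents when binary connectives also have ambiguous scope?
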